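# Blind Active Exploration in Markov Decision Processes: the Limits of Abstraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Does an agent need to know the symmetries of a system while collecting data, or only when analysing them? Geometric Active Exploration (De Santi et al., 2024) uses a known symmetry group at both stages. We determine how much the first use can be worth. When the equivalence classes have equal size, one stationary policy, computed without the group, matches the optimal sample complexity for every group at once, up to a universal factor and an additive $\tilde O(\bar D\bar SA)$. Here $\bar S$ and $\bar D$ are the size and diameter of the abstract MDP, and $A$ is the number of actions. Our main lower bound shows that this term is unavoidable: there are MDPs where $O(\bar S+\bar D)$ steps suffice with the group in hand, while every adaptive explorer without it needs $\Omega(\bar D\bar SA)$, even with known dynamics and noiseless observations. When class sizes differ by a ratio $\kappa$, the worst-case price at high accuracy becomes a factor $\Theta(\kappa^{1/3})$.

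## 1. Introduction

In Active Exploration (AE), an agent moves through a Markovian system to estimate an unknown function $f$ of the state (Tarbouriech & Lazaric, 2019). De Santi et al. (2024) observed that symmetries shared by $f$ and the dynamics can be used twice. During *exploration*, their algorithm GAE plans in a small abstract MDP. During *inference*, it pools the observations made at equivalent states. Their analysis describes the combined gain through the compression term $\Phi=\bar S/S$.

Their experiments separate the two uses: the main baseline explores without the symmetries but still pools its data. They also propose learning the symmetries when these are not given. In both cases the explorer is *blind*, meaning that the group is not among its inputs. To our knowledge, the performance of the best blind explorer has not been determined. We therefore ask:

<center><i>How much can any algorithm gain from knowing the abstraction while it explores?</i></center>

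The answer limits improvements of GAE in two directions. It caps the statistical advantage of every group-aware explorer, and it shows what must be lost by dropping the assumption of a known group. Our contributions are:

- A blind stationary policy that competes with the best group-aware explorer, for all symmetry groups simultaneously (Sec. 4, 5 and 6.1). With equal class sizes, symmetry scales the high-accuracy sample complexity by $\Theta(\Phi)$, and pooling alone achieves this.
- A lower bound of $\Omega(\bar D\bar SA)$ for all blind explorers, which matches the upper bound up to a universal constant at constant accuracy (Sec. 6.2).
- The exact order, $\kappa^{1/3}$, of the worst-case multiplicative price when class sizes are unequal (Sec. 6.3).

## 2. Background and Notation

**Controlled Markov Processes.** We consider a known process with finite state space $\mathcal S$, finite action space $\mathcal A$, kernel $P$ and initial state $s_0$. Let $S=|\mathcal S|$ and $A=|\mathcal A|$. We assume that the process is communicating. Its stationary state-action distributions form the polytope
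$$\Lambda=\Big\{\lambda\in\Delta(\mathcal S\times\mathcal A):\ \sum_a\lambda(s,a)=\sum_{s',a}P(s|s',a)\lambda(s',a)\ \ \forall s\Big\}.$$
We write $\lambda(s)=\sum_a\lambda(s,a)$, and $\lambda(x)=\sum_{s\in x}\lambda(s)$ for $x\subseteq\mathcal S$.

**Observations.** At times $t=1,\dots,n$ the agent arrives at $s_t$ and receives an independent observation in $[0,1]$ with mean $f(s_t)$. Its standard deviation is at most a known bound $\sigma(s_t)\in(0,1/2]$. The choice $\sigma\equiv1/2$ imposes no restriction.

**Symmetries.** A symmetry is a bijection $(s,a)\mapsto(L_gs,K_g^sa)$ of $\mathcal S\times\mathcal A$ such that
$$P(L_gs'|L_gs,K_g^sa)=P(s'|s,a),\qquad \sigma(L_gs)=\sigma(s).$$
The state orbits of a group $G$ of symmetries are its *classes*, and they are the states of the abstract MDP. We denote their number by $\bar S$ and the size of class $x$ by $E_x$. We set
$$\Phi=\bar S/S,\qquad \kappa=E_{\max}/E_{\min}.$$
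The homogeneity assumption of De Santi et al. is $\kappa=1$. The *abstract diameter* $\bar D$ is the least number $\bar D\ge1$ such that every class can be reached from every state, under some policy, in expected time at most $\bar D$.

## 3. Problem Setting

An *explorer* with budget $n$ is any randomized rule that selects $n$ actions from the past states, actions and observations. An estimate $\hat f$ has error
$$\xi=\frac1S\sum_{s}|\hat f(s)-f(s)|.$$

**Definition 1 (Sample Complexity).** An explorer is *$\epsilon$-accurate for $G$* if some estimator, which may depend on $G$, achieves $\mathbb E\xi\le\epsilon$ whenever the observation laws are constant on the classes of $G$. We write $n_G^\star(\epsilon)$ for the least budget of an explorer that is $\epsilon$-accurate for $G$.

The benchmark $n^\star_G$ allows the explorer to be tailored to $G$, so it covers GAE and any improvement of it. A blind explorer is a single explorer that must serve many groups. The estimator is always told $G$, so our lower bounds also apply when $G$ is never revealed.

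## 4. From Sample Complexity to Convex RL

Up to a constant factor, the unsmoothed objective of De Santi et al. and its optimal value are
$$\mathcal L_G(\lambda)=\frac1S\sum_x\frac{E_x\,\sigma(x)}{\sqrt{\lambda(x)}},\qquad V_G=\min_{\lambda\in\Lambda}\mathcal L_G(\lambda).$$
For the trivial group we write $\mathcal L_1$ and $V_1$. The objective was introduced as an upper bound on the error. It also bounds every algorithm from below.

**Proposition 1 (Lower Bound with Known Group).** *For every $G$ and $\epsilon>0$,*
$$V_G^2/\epsilon^2\le1600\,\big(n_G^\star(\epsilon)+3\bar D\bar S\big).$$

Let $\lambda^\circ$ be the minimizer of $\mathcal L_1$ on $\Lambda$ with least Euclidean norm. It does not depend on $G$.

**Proposition 2 (One Design for All Groups).** *For every $G$, we have $\mathcal L_G(\lambda^\circ)\le\kappa^{1/6}V_G$. If $\kappa=1$, then $\lambda^\circ$ minimizes $\mathcal L_G$ and $V_G^2=\Phi V_1^2$.*

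Both proofs are in Appendix A.

## 5. Blind Active Exploration (BAE)

The policy induced by $\lambda^\circ$ may take arbitrarily long to move between classes. We need to repair this in a way that works for all abstract MDPs at once, at a cost independent of $S$. Mixing in the analytic centre of $\Lambda$ does so.

> **Algorithm 1: Blind Active Exploration**
>
> **Input:** $P$, $\sigma$, budget $n$.
> 1. Compute $\lambda^\circ$ and $\nu=\arg\max_{\mu\in\Lambda}\sum_{s,a}\log\mu(s,a)$.
> 2. Set $\lambda=(\lambda^\circ+\nu)/2$ and $\pi(a|s)=\lambda(s,a)/\lambda(s)$.
> 3. Run $\pi$ for $n$ steps.
>
> **Inference, given $G$:** return the sample mean of each class, or $0$ for an unvisited class.

**Proposition 3 (Abstract Hitting Times).** *For every $G$, the policy $\pi$ reaches any class from any state in expected time at most $H:=8\kappa\bar D\bar SA$.*

The proof, in Appendix B, rests on the Lagrange multiplier of $\nu$ being constant on classes. A round trip therefore only has to close up in the abstract MDP.

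## 6. Theoretical Analysis

Below, $C$ denotes a universal constant and $\epsilon\in(0,1)$. Complete proofs are in Appendix C.

### 6.1. The Largest Possible Benefit

**Theorem 1 (Sample Complexity of BAE).** *For every symmetry group $G$, BAE is $\epsilon$-accurate for $G$ whenever*
$$n\ \ge\ 64\,\kappa^{1/3}V_G^2/\epsilon^2+48\,\kappa\bar D\bar SA\,\lceil\log_2(2/\epsilon)\rceil .$$
*The right-hand side is at most*
$$C\big(\kappa^{1/3}\,n_G^\star(\epsilon)+\kappa\,\bar D\bar SA\log(2/\epsilon)\big).$$

For $\kappa=1$, Theorem 1 and Propositions 1 and 2 give $n^\star_G(\epsilon)=\Theta(\Phi V_1^2/\epsilon^2)$ for all sufficiently small $\epsilon$, with universal constants. Thus, for the estimation error, no algorithm gains more than a factor of order $1/\Phi$ at high accuracy, and a blind explorer already gains that much.

### 6.2. The Additive Price of Blindness

**Theorem 2 (Main Lower Bound).** *Let $m\ge16$ and $A\ge4$ be integers, and let $D\ge3\log_2m$. There is a communicating process with $A$ actions and $\sigma\equiv1/2$, together with a family $\mathcal G$ of symmetry groups, such that:*

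1. *Every $G\in\mathcal G$ acts freely on states and trivially on actions, with $\kappa=1$, $\bar S=m$ and $\bar D\le D$.*
2. *Every $G\in\mathcal G$ satisfies $n^\star_G(\epsilon)\le C\big(m/\epsilon^2+D\log(2/\epsilon)\big)$.*
3. *If $\epsilon<1/8$, any explorer that is $\epsilon$-accurate for all $G\in\mathcal G$ has budget*
$$n>DmA/1152 .$$

*Part 3 holds even if the observations are noiseless. If $D\le m$, the dynamics are deterministic.*

For example, take $D=m$, $A=4$ and $\epsilon=1/10$. Withholding the group during exploration raises the sample complexity from $O(\bar S)$ to $\Theta(\bar S^2)$. We outline the proof.

**Step 1.** We build a random graph with $O(\ell)$ vertices and three edge colours that behaves like a resistor of resistance $\Omega(\ell)$ under *every* fixed sequence of moves. If one particle starts at each vertex, $n$ moves produce only $O(n/\ell)$ crossings in expectation.

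**Step 2.** We place this graph between two large trees. The agent starts in one tree and $f$ vanishes outside the other. Observations therefore reveal nothing before the first crossing.

**Step 3.** We realize all these random graphs as quotients of one Cayley graph. The dynamics are then fixed and known, and only the group is hidden.

Adding a sufficiently small probability $\gamma$ of jumping to a uniform state preserves the symmetries and makes every stationary policy ergodic. It changes $n$-step probabilities by at most $\gamma n$. So for each fixed $\epsilon$ the separation also holds under the ergodicity assumption of De Santi et al.

### 6.3. Unequal Equivalence Classes

**Theorem 3 (The Factor $\kappa^{1/3}$ Is Necessary).** *For every integer $k\ge2$, there is a process with $\sigma\equiv1/2$ and a family $\mathcal G$ of symmetry groups, each with $\bar D=1$ and $\kappa=k^3-k^2$, such that for all $\epsilon<1/(16k)$:*

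1. *Every $G\in\mathcal G$ satisfies $n^\star_G(\epsilon)\le4/\epsilon^2$.*
2. *Any explorer that is $\epsilon$-accurate for all $G\in\mathcal G$ has budget $n\ge\kappa^{1/3}/(256\,\epsilon^2)$.*

The homogeneity assumption thus excludes the cases in which knowing the group during exploration saves an unbounded factor at high accuracy.

## 7. Related Works

**Active Exploration.** Tarbouriech & Lazaric (2019) and De Santi et al. (2024) bound the optimization gap of a convex design objective, and Cheung (2019) treats general objectives of this type. The factor $\Phi^{3/2}$ in the sample complexity of De Santi et al. refers to that gap, whereas we study the estimation error itself. Averaging designs over a group is classical (Pukelsheim, 2006). Boone (2025, Lemma A.4) gives a stationary policy with all occupancies at least $1/(DSA)$, where $D$ is the original diameter. Our proof of Proposition 3 adapts the flow arguments of electrical network theory (Doyle & Snell, 1984).

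**Symmetry and Sample Complexity.** Tahmasebi & Jegelka (2023) quantify the gain from known invariances with i.i.d. data, and Soleymani et al. (2026) discover an unknown subgroup from a given dataset. Mazouz et al. (2026) transfer episodic PAC bounds to a known quotient MDP. These works do not address the cost of navigating without the group.

**Traversal Sequences and Group Growth.** Random walks cover bounded-degree graphs in quadratic time (Aleliunas et al., 1979). Borodin et al. (1989) prove lower bounds for universal traversal sequences using double covers and parity. There the graph is chosen after the sequence, which does not suffice against a randomized explorer.

The *fold* in Appendix C.2 is the recursion behind the groups of Grigorchuk (1984). Bartholdi & Erschler (2012) used its contraction to bound inverted orbits by $O(n^{0.768})$. Random folds along nonzero homomorphisms $\mathbb F_2^r\to\mathbb F_2$ appear in the preprint arXiv:2612.45076, and the folding idea belongs to this line of work. For fixed $r$, the fold estimate loses a constant factor at each level, hence a power of $\ell$ overall. We add a *split* that raises $r$ at the cost of one vertex. This removes the loss while keeping three generators, which is what makes Theorem 2 tight.

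## 8. Conclusions

With equal class sizes, knowing the symmetry group during exploration is worth at most a universal factor plus $\tilde O(\bar D\bar SA)$ samples, and the additive term is attained. With unequal sizes, its worst-case value at high accuracy is a factor $\Theta(\kappa^{1/3})$.

**Learning the Geometric Structure.** Any procedure that learns the group and then runs GAE is a blind explorer. By Theorem 2, its sample complexity cannot be linear in $\bar S$ in general, even for deterministic systems with four actions.

**Scope.** The results concern abstractions induced by groups, and they are minimax over noise with known variance bounds. They do not limit the computational benefit of abstraction, or its benefit in adapting to unknown variances. The original state space in Theorem 2 is very large, and we have not tried to minimize it. We also leave open whether the factors $\log(2/\epsilon)$ and $\kappa$ in the additive term are necessary.

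## A. Proofs Section 4

### Proof of Proposition 1

Fix an $\epsilon$-accurate explorer with budget $n$, and its estimator. Draw $p_x$ uniformly from $[0,1]$, independently for each class. Let observations in $x$ have law $2\sigma(x)\,\mathrm{Bernoulli}(p_x)$. Expectations below include this prior. Let $T(x)$ be the number of observations in $x$.

*A feasible design.* After time $n$, continue the trajectory: visit each class in turn, take one more step, and return to the class of $s_0$. The final time $\tau$ satisfies $\mathbb E\tau\le n+3\bar D\bar S$. Let $M(s,a)$ be the expected number of times $0\le t<\tau$ with $(s_t,a_t)=(s,a)$. Its class totals satisfy $M(x)\ge\max\{1,\mathbb ET(x)\}$, and
$$\sum_aM(s,a)-\sum_{s',a}P(s|s',a)M(s',a)=\mathbb I\{s=s_0\}-\mathbb P(s_\tau=s).$$
Since $s_0$ and $s_\tau$ lie in the same class, the right-hand side averages to zero over $G$. Averaging $M/\mathbb E\tau$ over $G$ therefore gives $\mu\in\Lambda$ with $\mu(x)=M(x)/\mathbb E\tau$.

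*The error in one class.* Let $p$ be uniform on $[0,1]$. Any estimator $\hat p$ based on $k$ Bernoulli$(p)$ samples and independent randomness satisfies
$$\mathbb P(|\hat p-p|\le\Delta)\le2\Delta\sum_{j=0}^k\binom kj\max_{u\in[0,1]}u^j(1-u)^{k-j}\le2\Delta\Big(2+\sqrt{\pi k/2}\Big).$$
For the last inequality, Stirling's bounds show that each interior term is at most $\sqrt{k/(2\pi j(k-j))}$, and $\sum_{0<j<k}(j(k-j))^{-1/2}\le\pi$.

Take $k=\lfloor4M(x)\rfloor$ and $\Delta=1/(20\sqrt{M(x)})$. The displayed probability is then at most $1/2$, and $\mathbb P(T(x)>k)\le1/4$. Fix $s\in x$. On the event $T(x)\le k$, the estimate $\hat f(s)/(2\sigma(x))$ agrees with an estimator that uses only the first $k$ samples of class $x$ and independent randomness. It therefore misses $p_x$ by more than $\Delta$ with probability at least $1/4$. Hence
$$\mathbb E|\hat f(s)-f(s)|\ge\frac{\sigma(x)}{40\sqrt{M(x)}}.$$
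Averaging over $s$ gives
$$\epsilon\ge\frac{\mathcal L_G(\mu)}{40\sqrt{\mathbb E\tau}}\ge\frac{V_G}{40\sqrt{n+3\bar D\bar S}}.\qquad\blacksquare$$

### Proof of Proposition 2

Symmetries preserve the Euclidean norm and the compact convex set of minimizers of $\mathcal L_1$. So $\lambda^\circ$ is $G$-invariant. Averaging over $G$ leaves $\mathcal L_G$ unchanged, so $V_G$ is attained at an invariant $\mu\in\Lambda$. Both designs give positive mass to every state. For $s\in x$, define
$$w(s)=E_x^{-1/2},\qquad\rho(s)=\frac{\mu(s)}{\lambda^\circ(s)},\qquad c(s)=\frac{\sigma(s)}{SV_1\sqrt{\lambda^\circ(s)}}.$$
Then $c$ is a probability vector, and invariance gives
$$\mathcal L_G(\lambda^\circ)=V_1\,\mathbb E_c[w],\qquad V_G=V_1\,\mathbb E_c[w\rho^{-1/2}].$$
First-order optimality of $\lambda^\circ$ in the direction of $\mu$ reads $\mathbb E_c[\rho]\le1$. By Hölder's inequality,
$$\mathbb E_c[w^{2/3}]\le\mathbb E_c[w\rho^{-1/2}]^{2/3}\,\mathbb E_c[\rho]^{1/3}\le(V_G/V_1)^{2/3}.$$
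Therefore
$$\mathbb E_c[w]\le w_{\max}^{1/3}\,\mathbb E_c[w^{2/3}]\le\Big(\frac{w_{\max}}{w_{\min}}\Big)^{1/3}\mathbb E_c[w^{2/3}]^{3/2}\le\kappa^{1/6}\,\frac{V_G}{V_1}.$$
If $\kappa=1$, then $w\equiv\sqrt\Phi$, which gives the last claim. $\blacksquare$

## B. Proofs Section 5

### Proof of Proposition 3

The stationary distribution of the uniform policy is strictly positive. Hence $\nu$ is strictly positive. It is also unique, and therefore $G$-invariant. Lagrange multipliers give a scalar $\beta$ and a function $u$ with
$$\frac1{\nu(s,a)}=\beta+u(s)-\sum_{s'}P(s'|s,a)u(s').$$
Multiplying by $\nu(s,a)$ and summing gives $\beta=SA$. After averaging the identity over $G$, we may take $u$ constant on classes.

Fix classes $x\ne y$. Consider a controlled trajectory that starts in $x$, reaches $y$, and returns to $x$ at a stopping time $\tau$ with $\mathbb E\tau\le2\bar D$. The function $u$ has the same value at both ends, so optional stopping gives
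$$\mathbb E\sum_{t<\tau}\frac1{\nu(s_t,a_t)}=SA\,\mathbb E\tau\le2\bar DSA.\tag{1}$$

Let $h$ be constant on classes, and define
$$d(s,a)=\sum_{s'}P(s'|s,a)(h(s')-h(s))^2,\qquad\mathcal E_\mu(h)=\tfrac12\sum_{s,a}\mu(s,a)\,d(s,a).$$
Both $d$ and $\nu$ are constant on each orbit $o$ of state-action pairs, and $|o|\ge E_{\min}$. Let $\nu(o)$ be the total mass of $o$, and let $M(o)$ be the expected number of times $t<\tau$ with $(s_t,a_t)\in o$. By (1),
$$\sum_o\frac{M(o)}{\nu(o)}\le\frac{2\bar DSA}{E_{\min}}\le\frac H4.$$

Erase loops from the sequence of classes to obtain a simple path from $x$ to $y$. This path leaves each class at most once, so it uses each orbit $o$ at most once. Thus
$$|h(y)-h(x)|\le\sum_o\Big(\sum_{t<\tau:\,(s_t,a_t)\in o}(h(s_{t+1})-h(s_t))^2\Big)^{1/2}.$$
Take expectations, then apply Jensen's inequality, Cauchy–Schwarz and $\nu\le2\lambda$:
$$(h(y)-h(x))^2\le\Big(\sum_o\sqrt{M(o)d(o)}\Big)^2\le\frac H4\cdot2\mathcal E_\nu(h)\le H\,\mathcal E_\lambda(h).\tag{2}$$

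Now let $h(s)$ be the expected time for $\pi$ to reach $y$ from $s$. It is finite because $\pi$ has full support, and constant on classes because $\pi$ is invariant. It vanishes on $y$ and satisfies $h-P_\pi h=1$ elsewhere. By stationarity of $\lambda$,
$$\mathcal E_\lambda(h)=\sum_s\lambda(s)\,h(s)\,(h-P_\pi h)(s)\le\max h.$$
Choosing $x$ to maximize $h$ in (2) gives $\max h\le H$. $\blacksquare$

## C. Proofs Section 6

### C.1. Proof of Theorem 1

Under the invariant policy $\pi$, the class of $s_t$ is an irreducible Markov chain with stationary law $\lambda(x)$. Let $\tau_x$ be the first time $t\ge1$ with $s_t\in x$. From any start, $\mathbb E\tau_x\le H+1$.

Apply Markov's inequality on successive blocks of $\lceil2H+2\rceil\le3H$ steps. Since $n\ge6H\lceil\log_2(2/\epsilon)\rceil$, we obtain $\mathbb P(\tau_x>n/2)\le\epsilon/2$.

Condition on $\tau_x\le n/2$. If $T(x)\le i$, then $i$ successive returns to $x$ take more than $n/2$ steps. Each return takes $1/\lambda(x)$ steps on average. So this event has probability at most $bi$, where $b=2/(n\lambda(x))\le4/(n\lambda^\circ(x))$. Consequently,
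$$\mathbb E\big[T(x)^{-1/2}\,\big|\,\tau_x\le n/2\big]\le\int_0^\infty\min\{1,b/v^2\}\,dv=2\sqrt b\le\frac4{\sqrt{n\lambda^\circ(x)}}.$$

The trajectory does not depend on the observations. Given the trajectory, the sample mean of a visited class has expected error at most $\sigma(x)/\sqrt{T(x)}$. Errors never exceed $1$. By Proposition 2,
$$\mathbb E\xi\le\frac{4\mathcal L_G(\lambda^\circ)}{\sqrt n}+\frac\epsilon2\le\frac{4\kappa^{1/6}V_G}{\sqrt n}+\frac\epsilon2\le\epsilon.$$
The second claim follows from Proposition 1. $\blacksquare$

### C.2. A Random Graph That Resists Every Word

A *coloured graph* is a finite set with three involutions $x\mapsto x\cdot j$, one for each colour $j\in\{0,1,2\}$. A *loop* is a pair $(x,j)$ with $x\cdot j=x$. A *gadget* is a coloured graph with two disjoint sets of marked loops, called *ports* and *switches*.

Fix a word $w$ over the colours, and place one particle on each vertex. At step $t$, the particle at $x$ *uses* $(x,w_t)$ and moves to $x\cdot w_t$. Every vertex holds exactly one particle at all times.

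An *excursion* is the part of a particle's path between two consecutive uses of ports. It is determined by the time and vertex of its opening port use. It is *odd* if it uses switches an odd number of times. Let $N_X(w)$ be the total number of odd excursions in the gadget $X$.

We use three operations.

- The **double** of $X$ consists of two copies, $X\times\{0\}$ and $X\times\{1\}$. For each switch $(x,j)$, its two loops are replaced by an edge of colour $j$ between $(x,0)$ and $(x,1)$.
- The **fold** of $X$ along a nonempty set $R$ of ports is the double with new marks. Its ports are the old ports in copy 1. Its switches are the loops of $R$ in copy 0.
- A **split** replaces one port $(x,j)$, selected by a fixed rule, with an edge of colour $j$ to a new vertex. The other two colours at the new vertex are loops, and both become ports.

**Lemma 1 (Fold).** *Suppose $X$ has $r$ ports, and let $X'$ be its fold along a uniformly random nonempty set $R$ of ports. Then*
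$$\mathbb E\,N_{X'}(w)\le\frac{N_X(w)}{2(1-2^{-r})}.$$

*Proof.* Consider a particle of $X$ that uses some port and has $k$ odd excursions. These excursions cut its sequence of port uses into nonempty blocks $B_0,\dots,B_k$. The particle has two lifts to the double, and they are always in opposite copies. Each lift makes all the port uses of a block in one copy, and that copy alternates from block to block.

An odd excursion of a lift in $X'$ must use an old port in copy 0. It therefore runs from the end of $B_{i-1}$ to the start of $B_{i+1}$, for some $1\le i\le k-1$ with $B_i$ in copy 0. For each such $i$, exactly one lift has $B_i$ in copy 0.

Let $U_i$ be the set of ports used an odd number of times in $B_i$. It does not depend on $R$. The new excursion is odd exactly when $|R\cap U_i|$ is odd, which holds for at most $2^{r-1}$ of the $2^r-1$ choices of $R$. Summing over $i$ and over particles proves the claim. $\blacksquare$

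**Lemma 2 (Split).** *If $X'$ is a split of $X$, then $N_{X'}(w)\le N_X(w)$.*

*Proof.* Take an odd excursion of $X'$ and cut it at every traversal of the new edge. Some piece uses switches an odd number of times. This piece lies in $X$, since the new vertex has no switch. It begins and ends with either an old port use or a traversal of the new edge. Reading each such traversal as a use of the replaced port gives an odd excursion of $X$ at the same times.

The opening time and vertex of this excursion identify the particle of $X'$, and hence the excursion we started from. So the assignment is injective. $\blacksquare$

Let $X_0$ be a single vertex, with a switch of colour 0 and ports of colours 1 and 2. Obtain $X_{i+1}$ from $X_i$ by an independent uniformly random fold followed by a split. Then $X_i$ has $2^{i+1}-1$ vertices and $i+2$ ports. It is connected, because the set of switches is never empty.

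Let $|w|_0$ be the number of occurrences of colour 0 in $w$. Clearly $N_{X_0}(w)\le|w|_0$. Since $\prod_{r\ge2}(1-2^{-r})\ge1/2$, the two lemmas give, for $\ell=2^i$,
$$\mathbb E\,N_{X_i}(w)\le\frac{2|w|_0}{\ell}.\tag{3}$$

**Lemma 3 (Crossing Probability).** *Let $\ell\le m/12$ be a power of two. There is a random connected coloured graph $Z$ on $m$ vertices, of diameter at most $4\ell+2\log_2m$, with disjoint vertex sets $W_0,W_1$ of size at least $m/3$ each, such that the following holds. If $z$ is uniform in $W_0$, then for every fixed word $w$,*
$$\mathbb P(\text{the path of }w\text{ from }z\text{ enters }W_1)\le\frac{6|w|_0}{m\ell}.$$

*Proof.* Let $\ell=2^i$ and take the double of $X_i$, which is connected and has $4\ell-2$ vertices. Divide the remaining vertices as evenly as possible between two binary trees $W_0,W_1$ of minimum depth. Choose a port $(x,j)$ of $X_i$. For $e\in\{0,1\}$, replace its loop in copy $e$ with an edge of colour $j$ to the root of $W_e$. Extend the colouring properly to the trees, and fill unused colours with loops. The bounds on the sizes and the diameter follow.

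Consider a particle that starts in $W_0$ and enters $W_1$. Follow it from its last exit from $W_0$ before its first entry into $W_1$, up to that entry. Read both of these steps as uses of $(x,j)$, and cut the path at all uses of copies of ports. Some piece begins in copy 0 and ends in copy 1, so it projects to an odd excursion of $X_i$.

If that excursion opens at time $t$ and vertex $x'$, the particle is at $(x',0)$ just after step $t$. Different particles therefore give different excursions. Hence at most $N_{X_i}(w)$ vertices of $W_0$ lead into $W_1$. Divide by $|W_0|\ge m/3$ and apply (3). $\blacksquare$

### C.3. Proof of Theorem 2

Set $d=\min\{m,D\}$ and $q=d/D$. The hypotheses give $d\ge3\log_2m\ge12$. Let $\ell$ be the largest power of two not exceeding $d/12$. Then $\ell>d/24$, and the graph $Z$ of Lemma 3 has diameter at most $d$.

**The process.** For each possible outcome $Z$ and each $\iota\in\{3,\dots,A\}$, let the actions $1,\dots,A$ permute $Z$ as follows. Actions 1 and 2 act as colours 1 and 2, action $\iota$ acts as colour 0, and all other actions act as the identity.

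Let $g_a$ be the tuple of these permutations for action $a$, indexed by all the finitely many pairs $(Z,\iota)$. Let $\Gamma$ be the finite group generated by $g_1,\dots,g_A$. The state space is $\Gamma$, and $s_0$ is the identity. Action $a$ succeeds with probability $q$, in which case it moves $s$ to $sg_a$. Otherwise the state is unchanged. This defines one fixed communicating process.

**Part 1.** For $\omega=(Z,\iota,z)$ with $z\in W_0$, let $\Gamma$ act on $Z$ on the right through coordinate $(Z,\iota)$. Define
$$G_\omega=\{g\in\Gamma:z\cdot g=z\},\qquad\psi_\omega(s)=z\cdot s.$$
Left multiplication by $G_\omega$ is free and commutes with every action. Its orbits are the fibres of $\psi_\omega$, and $\psi_\omega$ is onto because $Z$ is connected. Hence $\kappa=1$, $\bar S=m$ and $\bar D\le d/q=D$. Let $\mathcal G$ consist of all the groups $G_\omega$.

**Part 2.** Given $G_\omega$, tour a spanning tree of the abstract graph, which takes fewer than $2m$ successful moves. Since $A\ge4$, some action fixes every class. Use it to collect $\lceil\epsilon^{-2}\rceil$ observations in each class. If the tour is completed, their sample means have expected error at most $\epsilon/2$.

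From any point of the tour, the expected remaining travel time is at most $2m/q=2\max\{m,D\}$. By Markov's inequality on successive blocks, $\lceil4m/q\rceil\lceil\log_2(2/\epsilon)\rceil$ travel steps suffice except with probability $\epsilon/2$. The claim follows since $\log(2/\epsilon)=O(\epsilon^{-2})$.

**Part 3.** Fix an explorer with budget $n\le DmA/1152$. Draw $(Z,z)$ as in Lemma 3, and draw $\iota$ uniformly and independently. Consider noiseless observations of
$$f_b(s)=b\cdot\mathbb I\{\psi_\omega(s)\in W_1\},\qquad b\in\{0,1\}.$$
Both functions are $G_\omega$-invariant.

Under $f_0\equiv0$, the sequence of successful actions is independent of $\omega$ and has expected length $qn$. Translate it into a word $w$ of colours using $\iota$, and drop the identity actions. Then $w$ is independent of $(Z,z)$, and $\mathbb E|w|_0\le qn/(A-2)$. By Lemma 3, the probability of reaching $W_1$ is at most
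$$\frac{6qn}{m\ell(A-2)}\le\frac{288\,n}{DmA}\le\frac14.$$

Couple the runs under $f_0$ and $f_1$ by using the same randomness. If $W_1$ is not reached, they produce the same data. They then produce the same estimate, even if the estimator is told $\omega$. On this event the two errors sum to at least $|W_1|/m\ge1/3$.

Averaged over $\omega$, the two expected errors thus sum to at least $1/4$. So for some $\omega$ and $b$ the expected error is at least $1/8$. $\blacksquare$

### C.4. Proof of Theorem 3

Take $k^3$ states and $\mathcal A=\mathcal S$, where action $a$ leads to state $a$. Divide the states into $k^2$ blocks $B_j$ of size $k$. For each choice $u=(u_j)_j$ with $u_j\in B_j$, let $G_u$ consist of all permutations fixing every $u_j$, acting on states and actions alike. Its classes are $k^2$ singletons and one class of size $k^3-k^2$.

**Part 1.** Let $t=\lceil(k\epsilon)^{-2}\rceil$. Sample each singleton $t$ times and the large class $k^2t$ times. The expected error is at most
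$$\frac1k\cdot\frac1{2\sqrt t}+\frac1{2k\sqrt t}\le\epsilon,$$
and the budget is $2k^2t\le4/\epsilon^2$.

**Part 2.** We use Assouad's method. Fix an explorer with budget $n$, and put
$$n'=\max\{n,k^3\},\qquad\Delta=\tfrac14\sqrt{k^3/n'}\le\tfrac14.$$
Draw all $u_j\in B_j$ and $b_j\in\{0,1\}$ uniformly and independently. Observations are Bernoulli, with mean $1/2+b_j\Delta$ at $u_j$ and mean $1/2$ elsewhere.

Given $b_j=0$, the trajectory is independent of $u_j$. Writing $T(\cdot)$ for visit counts, we get
$$\sum_j\mathbb E[T(u_j)\mid b_j=0]=\frac1k\sum_j\mathbb E[T(B_j)\mid b_j=0]\le\frac{2n}k.$$

Let $Q_j^b$ be the joint law of $u$, the bits other than $b_j$, and the data, given $b_j=b$. The chain rule and $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$ give
$$\frac1{k^2}\sum_j\mathrm{KL}(Q_j^0\,\|\,Q_j^1)\le\frac{8n\Delta^2}{k^3}\le\frac12.$$
By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(Q_j^0,Q_j^1)$ over $j$ is at most $1/2$.

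Every estimator, even one that knows $u$, has expected error at least $\frac\Delta2\big(1-\mathrm{TV}(Q_j^0,Q_j^1)\big)$ at $u_j$. Hence accuracy for all $G_u$ requires
$$\epsilon\ge\frac{k^2}{k^3}\cdot\frac\Delta4=\frac1{16}\sqrt{\frac k{n'}}.$$
Since $\epsilon<1/(16k)$, this forces $n'>k^3$, so $n'=n$. Therefore $n\ge k/(256\epsilon^2)\ge\kappa^{1/3}/(256\epsilon^2)$. $\blacksquare$
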